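# Dimension-free stable recovery in polynomial time from frame coefficients with erasures at unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract** Han, Lv and Sun characterized the frames for which their method stably recovers a signal from noisy frame coefficients with erasures at unknown locations. That method searches through all erasure patterns, and its stability constant is not controlled as the dimension grows. We remove both drawbacks by designing the frame. For each fixed $\delta>0$, all large $N$ and all $n,m$ with $N-m\ge 2n+\delta N$, we give a randomized construction of a frame of $N$ vectors for $\mathbb R^n$ with upper frame bound one. A deterministic polynomial-time algorithm recovers every signal after any $m$ erasures and insertions at unknown locations, provided that the surviving coefficients stay in order. Its error is at most $C(\delta)$ times the norm of the noise. Conversely, stability with constant $C$ under $m\ge1$ erasures forces $N-m\ge 2n-2+m/C^2$ for every real frame with upper bound one. This determines the redundancy threshold for dimension-free stability at every fixed erasure rate in $(0,1)$.

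**Keywords** frames, erasures, insertions, signal recovery, totally robust frames, polynomial-time reconstruction

**MSC(2020)** 42C15, 94A12, 94B35

## 1 Introduction

The redundancy of a frame allows a receiver to reconstruct a signal after some of its coefficients have been lost. If the receiver knows which coefficients are missing, it only has to solve a least squares problem. If it sees just the surviving numbers, in their original order, it must also decide which frame vector produced each of them. This problem was studied by Han and Sun [16], and its stability under noise by Han, Lv and Sun [14]. We ask how much redundancy is needed for a reconstruction that is efficient and whose stability does not deteriorate with the dimension.

We begin with the terminology. A sequence $\{\varphi_i\}_{1\le i\le N}$ in $\mathbb R^n$ is a frame with bounds $\alpha,\beta>0$ if its analysis operator $Tf=(\langle f,\varphi_i\rangle)_{1\le i\le N}$ satisfies
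$$\alpha\|f\|^2\le\|Tf\|^2\le\beta\|f\|^2,\qquad f\in\mathbb R^n .$$
We identify the frame with the $N\times n$ matrix $T$. For $I\subset[N]:=\{1,\dots,N\}$, the matrix $T_I$ consists of the rows indexed by $I$, in increasing order. Subvectors are denoted in the same way.

**Definition 1.1.** A vector $y\in\mathbb R^k$ is an *$m$-corruption of $Tf$ with noise $\varepsilon$* if there are $I\subset[N]$ and $S\subset[k]$ such that
$$|I|=|S|,\qquad (N-|I|)+(k-|S|)\le m,\qquad y_S=T_If+\varepsilon .$$
A map $\mathcal R$ is *$(m,C)$-stable* for $T$ if, for all such $f$, $y$ and $\varepsilon$,
$$\|\mathcal R(y)-f\|\le C\|\varepsilon\|.\tag{1.1}$$

Thus the coefficients outside $I$ are erased, and the entries of $y$ outside $S$ are arbitrary inserted numbers. The map $\mathcal R$ is not given $I$, $S$ or the noise level. The model of [14] is the case of *pure erasures*, where $k=N-m$ and $S=[k]$. Since $C$ changes when the frame is rescaled, we normalize the upper frame bound to be one.

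A frame is *totally robust* with respect to $m$ erasures if $T_If=T_Jg$ with $|I|=|J|=N-m$ implies $f=g$. The algorithm of [14] is defined for almost robust frames, that is, frames that determine all signals outside finitely many proper subspaces. It minimizes a residual over all $\binom Nm$ erasure patterns.

**Proposition 1.2** (See [14, Theorems 1.4 and 1.5]). *That algorithm satisfies (1.1) for pure erasures, with some finite $C$, if and only if the frame is totally robust. If $N-m\ge2n$, a matrix with independent continuous random entries is totally robust with probability one.*

Proposition 1.2 gives no bound on the growth of $C$, and the search takes exponential time when $m/N$ tends to a limit in $(0,1)$. Our main result resolves both issues with an arbitrarily small proportional surplus over $2n$.

**Theorem 1.3.** *For every $0<\delta<1$ there are constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, $n\ge1$ and $m\ge0$ be integers such that*
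$$N-m\ge 2n+\delta N.\tag{1.2}$$
*Then there are a frame for $\mathbb R^n$, consisting of $N$ distinct rational vectors and having bounds $C^{-2}$ and $1$, and a deterministic algorithm $\mathcal R$ that is $(m,C)$-stable for this frame.*

*For fixed $\delta$ and rational $y$, the algorithm runs in time polynomial in $N$ and the bit length of $y$. The frame and the data used by $\mathcal R$ are produced by a randomized polynomial-time procedure whose success probability tends to one as $N\to\infty$.*

A single frame works for all signals, corruption patterns and noise vectors. In particular, it is totally robust, and recovery from noise-free data is exact. For real input, $\mathcal R$ is understood in exact arithmetic and terminates after finitely many steps.

At a fixed positive erasure rate, neither the factor $2$ nor the proportional surplus in (1.2) can be avoided, even with unlimited computation.

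**Theorem 1.4.** *Let $1\le m<N$, and let $T$ be a frame of $N$ vectors for $\mathbb R^n$ with upper bound one. If some map satisfies (1.1) for $m$ pure erasures, then*
$$N-m\ge 2n-2+\frac{m}{C^2}.$$

The two theorems immediately give the threshold.

**Corollary 1.5.** *Let $N\to\infty$ with $m/N\to\mu\in(0,1)$ and $n/N\to\gamma$. Real frames with upper bound one and $(m,C)$-stable maps, with $C$ independent of $N$, exist for all large $N$ if and only if $2\gamma<1-\mu$. In that case they can be chosen so that reconstruction takes polynomial time.*

We next compare with earlier work. For known erasure locations, dimension-free stability is the subject of numerically erasure-robust frames [9, 24]. For unknown locations, uniqueness from $2n$ generic coefficients holds even when their order is lost; see [15, 21, 22].

The closest quantitative result is due to Haghighatshoar and Caire [13], who study Gaussian frames under pure erasures and propose an alternating minimization method. Their uniform error bound [13, Proposition 2 and Theorem 1] needs a small erasure rate and large oversampling, and it has an error floor proportional to the signal norm. Theorem 1.3 uses a designed frame. It allows every erasure rate below one, reaches the optimal redundancy, and has no error floor.

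Over finite fields, the factor $2$ appears as the half-Singleton bound for linear codes correcting insertions and deletions [6]. See [7, 10] for efficiently decodable codes and [23] for codes approaching the bound. These results concern exact symbols and do not control the amplification of additive noise.

Our proof borrows several ideas from coding theory. Synchronization strings [11] reduce erasures and insertions at unknown locations to recovery from short lists of candidate coefficients [12]. To keep a code linear, the construction in [7] sends each symbol together with its product with a synchronization symbol. We instead place the synchronization symbol in the *order of magnitude* of the coefficient, which needs no additional coordinates. The symbol becomes unreadable where the coefficient is unusually small. This costs about $n$ received coefficients, and the remaining $n+\Omega(\delta N)$ suffice for recovery from lists. For that step we adapt the expander construction of [2] and the decoding strategy of [17, 20] to noisy real scalars. Further sources are credited where they are used.

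Section 2 proves Theorem 1.4 and a quantitative form of total robustness. Section 3 treats recovery from lists. We construct the frames in Section 4 and prove Theorem 1.3 in Section 5. Section 6 contains an example and remarks.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. For sets $I,J$ of equal size, $i_l$ and $j_l$ are their $l$-th smallest elements. A *rounded Gaussian matrix* is an $N\times n$ matrix of independent standard normal variables, each rounded to the nearest multiple of $N^{-3}$. "With high probability" means with probability tending to one as $N\to\infty$, uniformly in $n$ and $m$. Constants never depend on $N$, $n$ or $m$, and those used by algorithms are chosen rational.

## 2 Stability bounds for erasures at unknown locations

The lower bound refines the shift argument of [14, Lemma 4.2].

*Proof of Theorem 1.4.* First we show that for every $0\le p\le\min\{2n-2,N-1\}$ there are $f\ne g$ with
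$$T_{\{1,\dots,p\}}f=T_{\{2,\dots,p+1\}}g.\tag{2.1}$$
The solutions $(f,g)$ form a space of dimension at least two. Suppose that all of them have $f=g$. Then for each solution, $Tf$ is constant on $[p+1]$. This constant is a linear function of the solution, so it vanishes for some $f\ne0$. But then $(f,0)$ solves (2.1), a contradiction.

Put $k=N-m$. If $k\le2n-2$, then (2.1) with $p=k$ contradicts exact recovery. Hence $s:=k-2n+2\ge1$.

Take $f\ne g$ satisfying (2.1) with $p=2n-2$. The set $\{2n,\dots,N\}$ has $s+m-1$ elements. Let $Z$ consist of $s$ of them on which $|(T(f-g))_i|$ is smallest. For $I=\{1,\dots,p\}\cup Z$ and $J=\{2,\dots,p+1\}\cup Z$ we have $|I|=|J|=k$ and
$$\|T_If-T_Jg\|^2=\|T_Z(f-g)\|^2\le\frac{s}{s+m-1}\|f-g\|^2\le\frac sm\|f-g\|^2 .$$
Applying (1.1) twice to $y=(T_If+T_Jg)/2$ gives $\|f-g\|\le C\|T_If-T_Jg\|$. Therefore $s\ge m/C^2$. □

In the other direction, a random perturbation makes any bounded matrix totally robust with a uniform constant. The proof combines a standard net argument with the case distinction in [14, Lemma 4.3].

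**Lemma 2.1.** *For $0<\beta<1$ and $K\ge1$ there is $\sigma\in(0,1)$ such that the following holds. Let $n\le N$, let $A_0$ be an $N\times n$ matrix with $\|A_0\|\le K\sqrt N$, and let $\Lambda$ be diagonal with diagonal entries in $[1/K,K]$. Put $A=A_0+\Lambda\Gamma$, where $\Gamma$ is a rounded Gaussian matrix. With high probability, uniformly in $A_0$ and $\Lambda$, we have $\|\Gamma\|\le4\sqrt N$ and, for all $f,g\in\mathbb R^n$,*

(i) *$\|A_If\|\ge\sigma\sqrt N\|f\|$ whenever $|I|\ge n+\beta N$;*

(ii) *$\|A_If-A_Jg\|\ge\sigma\sqrt N\|f-g\|$ whenever $|I|=|J|\ge2n+2\beta N$.*

*In particular, for each $f$, fewer than $n+\beta N$ indices satisfy $|(Af)_i|<\sigma\|f\|$.*

*Proof.* We first work with the unrounded matrix $\Gamma$. The event $\Omega=\{\|\Gamma\|\le3\sqrt N\}$ has probability at least $1-e^{-N/2}$ by [8, Theorem II.13]. On $\Omega$ we have $\|A\|\le4K\sqrt N$.

Consider a random $k\times d$ matrix $W$ with $d+\beta N\le k\le N$ and $\|W\|\le12K\sqrt N$ on $\Omega$. Let $X$ be a subset of the unit sphere such that, for each $x\in X$, the vector $Wx$ has density at most $\kappa^k$, where $\kappa\ge1$. For $0<t<1$, the set $X$ contains a $t/(12K)$-net with at most $(36K/t)^d$ points. A ball of radius $2t\sqrt N$ in $\mathbb R^k$ has volume at most $(9t/\sqrt\beta)^k$. Hence
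$$\mathbb P\Big(\Omega,\ \inf_{x\in X}\|Wx\|<t\sqrt N\Big)\le\Big(\frac{324K\kappa}{\sqrt\beta}\Big)^Nt^{\beta N}\le8^{-N}\tag{2.2}$$
for a sufficiently small $t=t(\beta,K,\kappa)$.

Next we bound the density of $A_If-A_Jg$. By symmetry, assume $\|f\|\ge\|g\|$. The partial map $j_l\mapsto i_l$ is strictly increasing, so its graph is a disjoint union of loops and directed paths. Order the coordinates $l$ along these paths. Then coordinate $l$ involves row $i_l$ of $\Gamma$, and no earlier coordinate does. Given the earlier coordinates, it is Gaussian with standard deviation at least $\|f\|/K$ if $i_l\ne j_l$, and at least $\|f-g\|/K$ if $i_l=j_l$. Note also that $\|f\|\ge\|f-g\|/2$.

We apply (2.2) three times, with a union bound over at most $4^N$ pairs $(I,J)$. With high probability this gives the following estimates.

(a) $\|A_If\|\ge2t_1\sqrt N\|f\|$ if $|I|\ge n+\beta N$. Here $\kappa=K$.

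(b) $\|(A_I-A_J)f\|\ge2t_1\sqrt N\|f\|$ if $|I|=|J|\ge n+\beta N$ and $i_l\ne j_l$ for all $l$. Again $\kappa=K$.

(c) $\|A_If-A_J(f-h)\|\ge2t_2\sqrt N$ if $|I|=|J|\ge2n+2\beta N$, $\|f\|^2+\|h\|^2=1$ and $\|h\|\ge\mu:=t_1/(20K)$. Here $d=2n$ and $\kappa=2K/\mu$.

The constants $t_1,t_2\in(0,1/2)$ depend only on $\beta$ and $K$. Rounding changes $\Gamma$ by at most $N^{-2}$ in norm. So for large $N$ the rounded matrix satisfies $\|\Gamma\|\le4\sqrt N$ and $\|A\|\le5K\sqrt N$, and (a)–(c) hold with $t_1,t_2$ in place of $2t_1,2t_2$. This proves (i).

For (ii), put $h=f-g$ and normalize so that $\|f\|^2+\|h\|^2=1$. If $\|h\|\ge\mu$, use (c). If $i_l=j_l$ for at least $n+\beta N$ values of $l$, apply (a) to $h$ on those rows. In the remaining case, $\|f\|\ge1/2$ and $i_l\ne j_l$ for at least $n+\beta N$ values of $l$. Then (b) yields
$$\|A_If-A_Jg\|\ge\|(A_I-A_J)f\|-\|A_Jh\|\ge\Big(\frac{t_1}2-5K\mu\Big)\sqrt N=\frac{t_1}4\sqrt N .$$
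Since $\|h\|\le1$, we may take $\sigma=\min\{t_1/4,t_2\}$. The last assertion follows from (i). □

## 3 Recovery from lists of coefficients

A system of *$\ell$-lists* is a sequence $\mathcal Y=(\mathcal Y_i)$ of subsets of $\mathbb R$, each with at most $\ell$ elements. For a vector $w$ and $\tau\ge0$, put
$$\operatorname{agr}_\tau(w,\mathcal Y)=\#\{i:\operatorname{dist}(w_i,\mathcal Y_i)\le\tau\}.$$
This section provides a matrix for which such lists let us halve the uncertainty about a signal.

**Proposition 3.1.** *For integers $r\ge7$ and $\ell\ge1$ there are constants $K_0$, $Q$ and $\tau_0\in(0,1)$ with the following property. For large $N$ and $1\le n\le N/2$, a randomized polynomial-time procedure produces, with high probability, a rational $N\times n$ matrix $E_0$ with $\|E_0\|\le K_0\sqrt N$ and a deterministic polynomial-time algorithm as follows.*

*Given $\ell$-lists $\mathcal Y$, the algorithm returns a nonempty set of at most $Q$ vectors in $N^{-1}\mathbb Z^n$ of norm at most $2$. Every $f$ with*
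$$\|f\|\le1,\qquad\operatorname{agr}_{\tau_0}(E_0f,\mathcal Y)\ge n+8N/r\tag{3.1}$$
*lies within distance $1/2$ of one of them.*

We need two lemmas. The first concerns matrices of constant size. Its point is that the number
$$L(\ell):=(r\ell)^{r\ell}$$
of candidates does not depend on the parameter $D$. The proof uses the linear independence argument of [25] and the pruning argument of [19].

**Lemma 3.2.** *Let $r\ge2$, $D\ge1$ and $\ell^*\ge1$ be integers, and put $B=rD$. There are a rational $B\times B$ matrix $G$ and a constant $\kappa\ge\max\{1,\|G\|\}$ with the following properties. For $1\le p\le r-1$, let $G_p$ consist of the first $pD$ columns of $G$.*

(i) *If $|I|\ge pD$, then $\|\xi\|\le\kappa\max_{i\in I}|(G_p\xi)_i|$ for all $\xi\in\mathbb R^{pD}$.*

(ii) *Given $\ell\le\ell^*$, $\ell$-lists $\mathcal Y$ and $\tau>0$, a bounded number of arithmetic operations and comparisons yields $L(\ell)$ vectors such that every $\xi$ with $\operatorname{agr}_\tau(G_p\xi,\mathcal Y)\ge(p+1)D$ is within $\kappa\tau$ of one of them.*

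*Proof.* Call $\xi$ an *exact solution* if $\operatorname{agr}_0(G_p\xi,\mathcal Y)\ge(p+1)D$.

First we choose $G$ so that, for all $\ell$-lists, the exact solutions span a space of dimension at most $r\ell$. Suppose that $\xi_1,\dots,\xi_s$ are linearly independent exact solutions, where $s=r\ell+1$. For each of them, record $(p+1)D$ coordinates of agreement and the position in the list used at each coordinate. There are finitely many such patterns.

Fix a pattern, and let $n_i$ be the number of solutions using coordinate $i$. Row $i$ of $G_p$ is orthogonal to the differences of solutions that use the same list position there. These differences span a space whose dimension is determined by the pattern and is at least $n_i-\ell$. Thus the pairs $((\xi_1,\dots,\xi_s),G_p)$ realizing the pattern form a semialgebraic set of dimension at most
$$spD+BpD-\sum_{i=1}^B(n_i-\ell)=spD+BpD-s(p+1)D+B\ell=BpD-D .$$
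Its projection to the space of matrices $G_p$ is nowhere dense. We can therefore choose a rational $G$ that avoids these finitely many sets, for all $p$ and all $\ell\le\ell^*$, and for which any $pD$ rows of $G_p$ are independent. The last property gives (i) for large $\kappa$.

Next we count exact solutions. Let $U$ be their span, and put $d=\dim U\le r\ell$. A nonzero vector of $U$ is annihilated by fewer than $pD$ rows of $G_p$. Hence, choosing indices one at a time from the agreement set of a given exact solution, we obtain at least $D^d$ ordered $d$-tuples of rows that are independent as functionals on $U$. Each tuple in $[B]^d$ arises in this way from at most $\ell^d$ solutions, because its values determine an element of $U$. So there are at most $(B\ell/D)^d\le L(\ell)$ exact solutions.

Finally we prove (ii). For each $I$ of size $(p+1)D$ and each $b\in\prod_{i\in I}\mathcal Y_i$, solve $(G_p\xi')_I=b$ by least squares. Keep $\xi'$ if the residual is at most $B\tau$. By (i), every $\xi$ as in (ii) is within $\kappa_1\tau$ of a kept vector, for a constant $\kappa_1$.

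Take any $L(\ell)+1$ kept vectors $\xi_\alpha$, with index sets $I_\alpha$ and list positions $c(\alpha,i)$. Write the lists as an array $(y_{i,c})\in\mathbb R^{B\times\ell}$, padded with zeros. The linear map
$$\Psi:\big((\xi_\alpha),(y_{i,c})\big)\longmapsto\big((G_p\xi_\alpha)_i-y_{i,c(\alpha,i)}\big)_{\alpha,\ i\in I_\alpha}$$
belongs to a fixed finite family, and it sends our data to a vector of norm $O(\tau)$. So the data are within $\kappa_2\tau$ of $\ker\Psi$, for a constant $\kappa_2$. A point of $\ker\Psi$ consists of $\ell$-lists and $L(\ell)+1$ exact solutions for them, two of which must coincide. Hence two of the $\xi_\alpha$ are within $2\kappa_2\tau$ of each other.

It follows that a maximal family of kept vectors with mutual distances greater than $2\kappa_2\tau$ has at most $L(\ell)$ members. Return this family, padded with zero vectors, and take $\kappa\ge\kappa_1+2\kappa_2$. □

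The second lemma rests on a threshold rank inequality of the type proved in [3]; see also [4]. We include a proof.

**Lemma 3.3.** *Let $0<\nu<1$. Let $P$ be the normalized adjacency matrix of a regular graph on $[V]$ whose nontrivial eigenvalues have modulus at most $\lambda\le\nu^2/32$. Given a rational matrix $A$ with $0\le A_{uv}\le P_{uv}$, one can compute in polynomial time a set, of size bounded in terms of $\nu$, that contains a point within $\nu\sqrt V$ of $Ax$ for every $x\in[0,1]^V$.*

*Proof.* Let $s_t$ be the $t$-th largest singular value of $A$. Let $X_u,Y_v\in\mathbb R^t$ be the rows of the matrices formed by the first $t$ left and right singular vectors. Then
$$\sum_u\|X_u\|^2=\sum_v\|Y_v\|^2=\sum_{u,v}\langle X_u,Y_v\rangle^2=t,\qquad ts_t\le\sum_{u,v}P_{uv}|\langle X_u,Y_v\rangle| .$$
Put $\tilde X_u=X_u\otimes X_u/\|X_u\|$, with $\tilde X_u=0$ if $X_u=0$, and define $\tilde Y_v$ likewise. These vectors have the same norms as $X_u$ and $Y_v$, and $0\le\langle\tilde X_u,\tilde Y_v\rangle\le|\langle X_u,Y_v\rangle|$. The Cauchy–Schwarz inequality and the eigenvalue bound give
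$$\begin{aligned}(ts_t)^2&\le\Big(\sum_{u,v}P_{uv}\|X_u\|\|Y_v\|\Big)\Big(\sum_{u,v}P_{uv}\langle\tilde X_u,\tilde Y_v\rangle\Big)\\&\le t\Big(\lambda t+\frac1V\sum_{u,v}|\langle X_u,Y_v\rangle|\Big)\le t(\lambda t+\sqrt t).\end{aligned}$$

Thus $s_t^2\le\lambda+t^{-1/2}$, and fewer than $t_0:=\lceil(32/\nu^2)^2\rceil$ singular values exceed $\nu/4$. An approximate truncated singular value decomposition gives, in polynomial time, a rational matrix $A'$ of rank less than $t_0$ with $\|A-A'\|\le\nu/2$. Since $\|A'\|\le2$, it suffices to return a $(\nu\sqrt V/2)$-net of the ball of radius $2\sqrt V$ in the range of $A'$. □

*Proof of Proposition 3.1.* We proceed in five steps.

**Step 1. Parameters.** Put $L_1=rL(\ell)$ and $L_2=L(L_1)$. Let $\sigma_0$ be the constant of Lemma 2.1 for $\beta=1/(4r)$ and $K=1$, and set
$$c_0=\sigma_0/(4r),\qquad\zeta=(c_0/16)^2 .$$
Choose $\nu\in(0,1)$ with $4L_2(rL_1\nu)^2\le\zeta/2$. Then choose an even $D$ so large that $\lambda:=3/\sqrt D$ satisfies $\lambda\le\nu^2/32$ and $\lambda^2r^2\le\zeta/2$. Take $B$, $G$ and $\kappa$ from Lemma 3.2 with $\ell^*=L_1$. Define
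$$K_1=6\kappa B,\quad K_2=\kappa(1+\kappa K_1),\quad K_3=(1+\kappa^2)K_2,\quad K_4=\kappa(K_2+K_3),$$
and finally $\eta=c_0/(16K_4)$ and $\tau_0=\eta^r$.

Let $V=\lfloor N/B\rfloor$, $h=VD$ and $a=\lceil n/h\rceil+1$. For large $N$ we have $h\ge B$, and therefore
$$\frac N{r+1}\le h\le\frac Nr,\qquad n+h\le ah\le n+2h,\qquad a\le r-1 .$$

By [1, Theorem 1.3], for all large $V$ one can construct in polynomial time a $D$-regular graph on $[V]$ whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{D-1}+1$. Its normalized adjacency matrix $P$ satisfies the hypothesis of Lemma 3.3.

Let $F$ consist of the first $ah$ rows of a rounded Gaussian matrix. By Lemma 2.1, with high probability every $Fg$ has at least $h-N/(4r)\ge N/(4r)$ entries of modulus at least $\sigma_0\|g\|$. So we have the Kashin-type estimates (compare [18])
$$\|F\|\le4\sqrt N,\qquad\|Fg\|_1\ge c_0N\|g\|\quad(g\in\mathbb R^n).\tag{3.2}$$

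**Step 2. The matrix $E_0$.** Given $f$, split $z=Ff$ into blocks $z_u\in\mathbb R^{aD}$, $u\in[V]$. Denote the $B$ entries of $G_az_u$ by $w(u,v,j)$, where $v$ is a neighbor of $u$ and $j\in[r]$. Regroup these numbers as
$$w_{v,j}=(w(u,v,j))_{u\sim v}\in\mathbb R^D,\qquad w_v=(w_{v,1},\dots,w_{v,r})\in\mathbb R^B .$$
We call $w_{v,j}$ the $j$-th layer of $w_v$. The vector $E_0f$ consists of the $V$ blocks
$$G\,(\eta w_{v,1},\eta^2w_{v,2},\dots,\eta^rw_{v,r}),\qquad v\in[V],\tag{3.3}$$
followed by $N-VB$ zeros. Then $\|E_0\|\le4\kappa^2\sqrt N$. The decreasing weights ensure that any $(p+1)D$ entries of a block carry accurate information about its first $p$ layers.

From now on, fix $f$ satisfying (3.1). The algorithm uses only $\mathcal Y$, and quantities that depend on $f$ serve only in its analysis.

**Step 3. Candidates for the $w_v$.** Call $v$ *heavy* if $\|w_v\|>K_1$. Since $\sum_v\|w_v\|^2\le16\kappa^2N\le32\kappa^2BV$, at most $V/r$ vertices are heavy. Their blocks contain at most $h$ coordinates.

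Let $k_v$ be the number of coordinates of block $v$ counted in (3.1). Put $p_v=0$ if $v$ is heavy, and $p_v=\max\{\lfloor k_v/D\rfloor-1,0\}$ otherwise. Then $p_v\le r-1$ and
$$D\sum_vp_v\ge(n+8N/r-B)-h-2DV\ge n+4h\ge(a+2)h .$$
Thus the mean of the $p_v$ is at least $a+2$.

Suppose $p=p_v\ge1$. The vector $G_p(\eta w_{v,1},\dots,\eta^pw_{v,p})$ differs from (3.3) by at most $\kappa K_1\eta^{p+1}$ in norm. Since $\tau_0\le\eta^{p+1}$, it agrees with the lists on at least $(p+1)D$ coordinates with tolerance $(1+\kappa K_1)\eta^{p+1}$.

For every $v$ and every $p\in[r-1]$, the algorithm applies Lemma 3.2(ii) with this tolerance. In each output it divides the $j$-th layer by $\eta^j$ and appends $r-p$ zero layers. After padding, this gives candidates $\hat w_v^c\in\mathbb R^B$, $c\in[L_1]$. For each $v$ there is an index $c(v)$ such that
$$|\hat w^{c(v)}(u,v,j)-w(u,v,j)|\le K_2\eta\qquad(u\sim v,\ j\le p_v).\tag{3.4}$$

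**Step 4. Candidates for $z$.** Call $u$ *good* if $\sum_vP_{uv}p_v\ge a+1$. The vector $(\sum_vP_{uv}p_v)_u$ is within $\lambda r\sqrt V$ of the constant vector whose value is the mean of the $p_v$. So at most $\lambda^2r^2V\le\zeta V/2$ vertices are not good.

For each $u$, apply Lemma 3.2(ii) to $G_a$, the lists $\{\hat w^c(u,v,j):c\in[L_1]\}$ and the tolerance $K_2\eta$. We obtain candidates $\hat z_u^d$, $d\in[L_2]$. If $u$ is good, (3.4) holds on at least $(a+1)D$ of its coordinates, so some candidate is within $\kappa K_2\eta$ of $z_u$.

To choose among the candidates, define computable matrices
$$A^{d,c,j}_{uv}=\begin{cases}1/D,&u\sim v\text{ and }|(G_a\hat z_u^d)(v,j)-\hat w^c(u,v,j)|\le K_3\eta,\\0,&\text{otherwise.}\end{cases}$$
Let $x^{c,j}$ be the indicator vector of the unknown set $\{v:c(v)=c,\ p_v\ge j\}$, and consider the scores
$$S^d=\sum_{c\in[L_1]}\sum_{j\in[r]}A^{d,c,j}x^{c,j}\in\mathbb R^V .$$
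If $u$ is good, the candidate just found has $S_u^d\ge a+1$. Conversely, if $S_u^d\ge a$, then (3.4) shows that $G_a(\hat z_u^d-z_u)$ has at least $aD$ entries of modulus at most $(K_2+K_3)\eta$. By Lemma 3.2(i),
$$S_u^d\ge a\quad\Longrightarrow\quad\|\hat z_u^d-z_u\|\le K_4\eta.\tag{3.5}$$

The algorithm applies Lemma 3.3 to each $A^{d,c,j}$ and runs through all choices of one point from each resulting set. The number $Q_0$ of choices is bounded by a constant. For each choice, it sums over $c$ and $j$ to obtain approximate scores $\hat S^d$. It then forms $\hat z$ by selecting, at every $u$, a candidate with the largest $\hat S_u^d$.

For at least one choice, $\|\hat S^d-S^d\|\le rL_1\nu\sqrt V$ for all $d$. For this choice, at most $4L_2(rL_1\nu)^2V\le\zeta V/2$ vertices have $|\hat S_u^d-S_u^d|>1/2$ for some $d$. At every other good vertex, the selected candidate has true score at least $a$. By (3.5), the entries of $\hat z-z$ have modulus at most $K_4\eta$ outside a set $Z$ of at most $\zeta N$ coordinates.

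**Step 5. Candidates for $f$.** For every $\hat z$, find a minimizer $\hat f$ of $\|F\hat f-\hat z\|_1$ by linear programming, as in [5]. For the choice identified in Step 4, put $g=\hat f-f$. Minimality and the triangle inequality give
$$\|Fg\|_1-2\|(Fg)_Z\|_1\le2\|(\hat z-z)_{Z^c}\|_1\le2K_4\eta N .$$
By (3.2), the left side is at least $(c_0-8\sqrt\zeta)N\|g\|=c_0N\|g\|/2$. Hence $\|g\|\le4K_4\eta/c_0=1/4$.

Round every $\hat f$ to $N^{-1}\mathbb Z^n$, which moves it by at most $1/4$ for large $N$. Discard vectors of norm greater than $2$, and add the zero vector. The resulting set has the required properties with $Q=Q_0+1$. Every step takes polynomial time on rational input. □

## 4 Construction of the frames

Fix $\delta$, assume (1.2), and put $r=\lceil14/\delta\rceil$ and $\ell=2r$. Then $n\le N/2$ and
$$N-m\ge2n+14N/r.\tag{4.1}$$
All random choices below are independent, and all asserted properties hold with high probability.

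(i) Take $E_0$ and $\tau_0$ from Proposition 3.1, and let $\Gamma$ be a rounded Gaussian matrix. Put
$$E=E_0+\theta\Gamma,\qquad\theta=\tau_0/(8r).$$
Apply Lemma 2.1 with $\beta=1/r$. It bounds the number of small entries of $Ef$, and the estimate $\|E\|=O(\sqrt N)$ bounds the number of large entries. So there is an integer $H\ge1$, depending only on $\delta$, such that for every $f$ all but at most $n+2N/r$ indices satisfy
$$\|f\|/H\le|(Ef)_i|\le H\|f\|.\tag{4.2}$$

(ii) Put $q=8^{2r^2}$, and choose $(s_1,\dots,s_N)\in[q]^N$ uniformly at random. This string has the self-matching property of [11]:
$$i_l\ne j_l\text{ and }s_{i_l}=s_{j_l}\text{ for all }l\quad\Longrightarrow\quad|I|\le\frac N{2r^2}.\tag{4.3}$$
Indeed, for fixed $I,J$ with $i_l\ne j_l$ for all $l$, the pairs $(j_l,i_l)$ form disjoint paths. The equalities therefore hold with probability $q^{-|I|}$, and (4.3) fails with probability at most $4^N8^{-N}$.

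(iii) Put $M=9H^2$ and
$$T=\operatorname{diag}(M^{s_1},\dots,M^{s_N})\,E .$$
The constant $M$ does not depend on $\Gamma$. So Lemma 2.1 applies to $T$, with $\Lambda=\theta\operatorname{diag}(M^{s_i})$ and $\beta=1/r$. We obtain an integer $K$ and a number $\sigma>0$, both depending only on $\delta$, such that
$$\|T\|\le K\sqrt N,\qquad\|T_If-T_Jg\|\ge\sigma\sqrt N\|f-g\|\quad(|I|=|J|\ge N-m).\tag{4.4}$$

Two given rows of $T$ have the same first entry with probability at most $N^{-3}$, so all rows are distinct with high probability. The entries of $T$ are rationals with $O(\log N)$ bits. Rounded Gaussian matrices can be sampled in polynomial time up to total variation error $o(1)$, so the construction takes polynomial time.

We fix an outcome with all these properties and postpone the normalization of $T$. The first lemma shows that the perturbation in (i) does not disturb recovery from lists.

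**Lemma 4.1.** *Fix an integer $t\ge1$. Given $g\in\mathbb R^n$, $\Delta>0$ and $\ell$-lists $\mathcal Y$, one can compute, in polynomial time on rational data, a nonempty set $\mathcal C_t(g,\Delta,\mathcal Y)$ of at most $Q^t$ vectors with the following property. If*
$$\|f-g\|\le\Delta,\qquad\operatorname{agr}_{2^{-t}\tau_0\Delta}(Ef,\mathcal Y)\ge n+9N/r,$$
*then the set contains a point within $2^{-t}\Delta$ of $f$. In all cases, its elements lie in $g+2^{-t}\Delta N^{-1}\mathbb Z^n$ and are within $4\Delta$ of $g$.*

*Proof.* Let $t=1$. Put $x=(f-g)/\Delta$ and $\mathcal Y_i'=(\mathcal Y_i-(Eg)_i)/\Delta$. Then $\|x\|\le1$ and $\operatorname{agr}_{\tau_0/2}(Ex,\mathcal Y')\ge n+9N/r$. Since $\|\theta\Gamma x\|\le\tau_0\sqrt N/(2r)$, at most $N/r$ entries of $\theta\Gamma x$ exceed $\tau_0/2$ in modulus. Thus $x$ satisfies (3.1) for $\mathcal Y'$. Return the vectors $g+\Delta x'$, where $x'$ runs through the output of Proposition 3.1.

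For general $t$, repeat this procedure around every returned vector, with radii $\Delta/2,\dots,2^{-(t-1)}\Delta$. □

We now extract lists from a received vector $y\in\mathbb R^k$ with $k\le2N$. For a trial scale $\rho>0$, give the index $j\in[k]$ the *label* $b\in[q]$ if
$$\frac{M^b\rho}{4H}\le|y_j|\le2HM^b\rho .$$
These intervals are disjoint because $M>8H^2$. Some indices may remain unlabeled.

Call $\rho$ *admissible* if it is an integer power of $2$ and at least one index is labeled. There are $O(N)$ admissible scales, and each satisfies $\rho\le\|y\|_\infty$.

Next run the matching procedure of [12, Lemma 3.2] for $\ell$ rounds, starting with empty lists. In each round, compute a longest common subsequence of $(s_1,\dots,s_N)$ and the labels of the received indices not matched in earlier rounds. Whenever $i\in[N]$ is matched to $j\in[k]$, add $M^{-s_i}y_j$ to the list $\mathcal Y_i^\rho$. The result is a system $\mathcal Y^\rho$ of $\ell$-lists.

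**Lemma 4.2.** *Let $y$ be an $m$-corruption of $Tf$ with noise $\varepsilon$, and put $\chi=\sqrt{r/N}\,\|\varepsilon\|$. Suppose that $f\ne0$ and $\chi\le\|f\|/(2H)$. If $\rho$ is an integer power of $2$ with $\|f\|\le\rho\le2\|f\|$, then $\rho$ is admissible and*
$$\operatorname{agr}_\chi(Ef,\mathcal Y^\rho)\ge n+9N/r .$$

*Proof.* Definition 1.1 provides at least $N-m$ pairs $(i,j)$, increasing in both coordinates, for which $y_j$ is the noisy value of $(Tf)_i$. Call such a pair *readable* if (4.2) holds at $i$ and its noise entry has modulus at most $\chi$. At most $N/r$ noise entries exceed $\chi$ in modulus. By (4.1), there are at least $n+11N/r$ readable pairs.

For each readable pair,
$$|M^{-s_i}y_j-(Ef)_i|\le\chi,\qquad\frac\rho{4H}\le M^{-s_i}|y_j|\le2H\rho .$$
So $j$ has the correct label $s_i$, and $\rho$ is admissible. It remains to show that the procedure misses at most $2N/r$ readable pairs. There are two cases.

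**Case 1.** The index $j$ is never matched. The readable pairs of this kind form a common subsequence that is available in every round. The sizes of the $\ell$ chosen matchings add up to at most $k$. So there are at most $k/\ell\le N/r$ such pairs.

**Case 2.** The index $j$ is matched to some $i'\ne i$. Then $s_i=s_{i'}$. Within one round, both $i$ and $i'$ increase with $j$. By (4.3), each round produces at most $N/(2r^2)$ such pairs, for a total of at most $N/r$. □

## 5 The reconstruction algorithm

Let $y\in\mathbb R^k$. If $|k-N|>m$, then $y$ is not an $m$-corruption and the algorithm returns zero. Otherwise put $p=\lceil(N+k-m)/2\rceil$, so that $N-m\le p\le\min\{N,k\}$. For $g\in\mathbb R^n$, define
$$\operatorname{res}(g)=\min\{\|T_Ig-y_S\|:I\subset[N],\ S\subset[k],\ |I|=|S|=p\}.$$
Its square and a minimizing pair $(I,S)$ can be computed with $O(N^3)$ arithmetic operations, by dynamic programming over the two prefix lengths and the number of matched entries.

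**Lemma 5.1.** *If $y$ is an $m$-corruption of $Tf$ with noise $\varepsilon$, then for every $g\in\mathbb R^n$,*
$$\sigma\sqrt N\|g-f\|-\|\varepsilon\|\le\operatorname{res}(g)\le K\sqrt N\|g-f\|+\|\varepsilon\| .$$

*Proof.* The sets in Definition 1.1 have at least $p$ elements, so $\operatorname{res}(f)\le\|\varepsilon\|$. The upper bound follows from $\|T\|\le K\sqrt N$.

Let $(I,S)$ and $(I',S')$ be minimizing pairs for $f$ and $g$. Then $|S\cap S'|\ge2p-k\ge N-m$. Let $I_0\subset I$ and $I_0'\subset I'$ be the indices matched to $S\cap S'$. By (4.4),
$$\sigma\sqrt N\|f-g\|\le\|T_{I_0}f-T_{I_0'}g\|\le\operatorname{res}(f)+\operatorname{res}(g),$$
which gives the lower bound. □

Fix an integer $t\ge1$ with $K2^{-t}\le\sigma/4$. The algorithm computes $\mathcal Y^\rho$ and sets $f_{\rho,0}=0$ for every admissible $\rho$. For $j=0,1,2,\dots$ it then performs the following stage.

(i) Choose a vector $g_j$ with the smallest residual in
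$$\mathcal P_j=\{0\}\cup\{f_{\rho,i}:\rho\text{ admissible},\ 0\le i\le j\}.$$

(ii) Take a minimizing pair $(I,S)$ for $g_j$. Let $\hat f_j$ be the least squares solution of $T_I\hat f_j=y_S$, and put $e_j=\|T_I\hat f_j-y_S\|$.

(iii) If $e_j=0$ or $e_j\ge2K\sqrt N\,2^{-j}\|y\|_\infty$, return $\hat f_j$.

(iv) Otherwise, for each admissible $\rho$, let $f_{\rho,j+1}$ be a vector with the smallest residual in $\mathcal C_t(f_{\rho,j},2^{-j}\rho,\mathcal Y^\rho)$.

*Proof of Theorem 1.3.* We first check termination and running time. Each $e_j$ is the least squares residual of one of the finitely many pairs $(I,S)$. The nonzero residuals among these have a positive lower bound, while the threshold in (iii) tends to zero. Hence the algorithm terminates.

If $y$ is rational, all these squared residuals are rationals of polynomial bit length, by Cramer's rule applied to the normal equations. So the algorithm stops after polynomially many stages. By Lemma 4.1, the vector $f_{\rho,j}$ lies in $2^{-j-t}\rho N^{-1}\mathbb Z^n$ and has norm at most $8\rho$, so it also has polynomial bit length. All comparisons of norms are made after squaring. Thus every stage takes polynomial time.

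Now let $y$ be an $m$-corruption of $Tf$ with noise $\varepsilon$. Put
$$\chi=\sqrt{r/N}\,\|\varepsilon\|,\qquad\omega=\min\{1/(2H),\ \sigma/8,\ 2^{-t}\tau_0\}.$$
We claim that at every stage $j$ reached by the algorithm,
$$\operatorname{dist}(f,\mathcal P_j)\le\max\{\chi/\omega,\ 2^{-j}\|y\|_\infty\}.\tag{5.1}$$

If $\|f\|\le\chi/\omega$, this holds because $0\in\mathcal P_j$. Otherwise Lemma 4.2 applies. Fix the admissible scale $\rho$ given there, and write $\Delta_i=2^{-i}\rho$. Initially $\|f-f_{\rho,0}\|\le\Delta_0$.

Suppose that $i<j$, $\|f-f_{\rho,i}\|\le\Delta_i$ and $\chi\le\omega\Delta_i$. By Lemmas 4.1 and 4.2, the set searched in (iv) contains a point within $2^{-t}\Delta_i$ of $f$. Both inequalities of Lemma 5.1 then give
$$\sigma\sqrt N\|f_{\rho,i+1}-f\|\le2\|\varepsilon\|+K\sqrt N\,2^{-t}\Delta_i\le\Big(2\omega+\frac\sigma4\Big)\sqrt N\Delta_i\le\sigma\sqrt N\Delta_{i+1}.$$
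So the estimate $\|f-f_{\rho,i}\|\le\Delta_i$ persists until either $i=j$ or $\Delta_i<\chi/\omega$. Since $\rho\le\|y\|_\infty$, this proves (5.1).

By (5.1) and Lemma 5.1,
$$e_j\le\operatorname{res}(g_j)\le C_1\|\varepsilon\|+K\sqrt N\,2^{-j}\|y\|_\infty,\qquad C_1:=1+K\sqrt r/\omega .$$
At the final stage, either $e_j=0$ or the last term is at most $e_j/2$. In both cases $\operatorname{res}(\hat f_j)\le e_j\le2C_1\|\varepsilon\|$. Using Lemma 5.1 again, we obtain
$$\|\hat f_j-f\|\le\frac{2C_1+1}{\sigma\sqrt N}\,\|\varepsilon\| .$$

Finally, put $b=\lceil K\sqrt N\rceil\le2K\sqrt N$. Take the frame with analysis operator $T/b$, and let $\mathcal R(y)$ be the output of the above algorithm on $by$. This frame has upper bound one, and $\mathcal R$ is $(m,C)$-stable with
$$C=2K(2C_1+1)/\sigma,$$
which depends only on $\delta$. By (4.4) with $I=J=[N]$, the number $(\sigma/(2K))^2\ge C^{-2}$ is a lower frame bound. □

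## 6 An example and remarks

**Example 6.1.** Suppose that ninety percent of the coefficients are erased.

If $N=20n$ and $m=18n$, a Gaussian frame is totally robust with probability one by Proposition 1.2. Nevertheless, Theorem 1.4 shows that every real frame of this size with upper bound one, and every reconstruction map, has $C\ge3\sqrt n$.

If $N=21n$ and $m=\lfloor0.9N\rfloor$, then (1.2) holds with $\delta=1/210$. For large $n$, Theorem 1.3 gives polynomial-time reconstruction with an absolute stability constant.

**Remark 6.2.** If rational entries are not required, the frame can be made Parseval. Let $T$ be the normalized analysis operator from Theorem 1.3, and put $U=(T^*T)^{1/2}$. Then $TU^{-1}$ is a Parseval frame. Since $\|U\|\le1$, the map $U\mathcal R$ is $(m,C)$-stable for it.

**Remark 6.3.** The constants $C$ and $N_0$, and the constant in the running time, grow very rapidly as $\delta\to0$. We do not determine their optimal dependence on $\delta$. The construction is randomized, and the algorithm uses its specific structure. We make no claim of efficient reconstruction for an arbitrary totally robust frame.
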